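# A Classification of Approximable Continuous Maximization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative continuous submodular functions can be maximized over a box within a factor of $1/2$. Nonnegative functions that are concave along nonnegative directions, called *up-concave*, can be maximized over a down-closed convex set within a factor of $1/e$. Both classes are defined by inequalities on derivatives, and their intersection is the class of DR-submodular functions.

We determine all classes of this kind that admit a constant-factor guarantee. We allow any pointwise condition on the value, gradient and Hessian that is preserved by sums and by relabeling and rescaling the variables. Over a box, such a class is approximable if and only if it is monotone, supermodular, submodular or up-concave. Unless the class is up-concave, its optimal ratio is exactly $1$, $1/2$ or $0$. In the last case even the ratio $n^{-c}$ requires $\exp(n^{1/3})$ queries. Over down-closed polytopes, only nonincreasing and up-concave classes are approximable, unless RP = NP. Finally, the optimal ratio for up-concave functions over such polytopes lies between $1/e\approx0.368$ and $0.378$. Thus one Frank-Wolfe algorithm covers every nontrivial approximable class there, and no algorithm of equal scope improves its ratio by $0.01$.

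## 1 Introduction

Approximation guarantees for non-concave maximization rest largely on two structures. Both can be read off the Hessian of an objective $f:[0,1]^n\to\mathbb R_+$.

**Definition 1 (Submodularity).** The function $f$ is *submodular* if $\partial_i\partial_jf\le0$ for all $i\ne j$. It is *supermodular* if $-f$ is submodular.

**Definition 2 (Up-concavity).** The function $f$ is *up-concave* if it is concave on every segment with a nonnegative direction. For smooth $f$, this means $v^\top\nabla^2f\,v\le0$ for all $v\ge0$.

A function with both properties is *DR-submodular*. Bian, Buhmann and Krause (2020) developed the theory of these functions as a partial answer to a broader question: *which classes of non-convex objectives can be optimized with guarantees?* We answer this question for constant-factor maximization, among all classes that are defined by derivatives in the same manner.

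**Relaxing a Known Structure.** Consider the functions whose Hessian $H$ has a nonpositive diagonal and satisfies

$$v^\top Hv\le0.01\sum_i|H_{ii}|v_i^2\qquad\text{for all }v\ge0.\tag{1}$$

This is a slight relaxation of up-concavity, which admits for instance $H=[-1,1.01;\,1.01,-1]$. One might expect a ratio slightly below $1/e$. We show that the class has no constant-factor approximation, even over a box.

**A Complete List.** The same collapse occurs for every enlargement of the known structures. Table 1 gives the full picture for the *second-order classes* defined in Section 3.

*Table 1: Optimal approximation ratios. Zeros in the last column assume RP ≠ NP.*

| Class | Box | Down-closed polytope |
|---|---|---|
| Nonincreasing | $1$ | $1$ |
| Nondecreasing | $1$ | $0$ |
| Supermodular | $1$ | $0$ |
| Submodular | $1/2$ | $0$ |
| Up-concave | at least $1/e$ | in $[1/e,\,0.378]$ |
| Any class contained in none of these | $0$ | $0$ |

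**Organization of the Paper.** Section 2 reviews earlier work. Section 3 defines the classes and the optimization problem. Section 4 proves the composition rule behind the classification. Sections 5 and 6 treat boxes and down-closed constraints, and Section 7 concludes. Proofs omitted from the main text are in the appendix.

## 2 Background and Related Work

**Notation.** Vector inequalities are coordinate-wise, $x\vee y$ is the coordinate-wise maximum, and $e_i$ is the $i$-th basis vector. We write $x_B$ for the restriction of $x$ to a set $B$ of coordinates, and $\operatorname{mean}(x)$ for the average entry of $x$.

### 2.1 Continuous Submodular Optimization

Lipschitz submodular functions can be minimized over a box within additive error $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and the Lipschitz constant (Bach, 2019). With the same resources, nonnegative ones can be maximized within a factor of $1/2$ in expectation, up to additive error $\epsilon$ (Niazadeh et al., 2020).

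For nonnegative DR-submodular functions on down-closed convex sets, the Shrunken FW algorithm attains $1/e$ (Bian et al., 2020). It builds on the measured continuous greedy algorithm of Feldman et al. (2011). The ratio was later raised to $0.401$ (Buchbinder and Feldman, 2024) and to $0.464$ (Aggarwal and Du, 2026). Chen et al. (2027) characterize the optimal ratio, which is below $0.471$.

### 2.2 Structures beyond DR-Submodularity

Guarantees are known for sums of concave and DR-submodular functions (Mitra et al., 2021), and for up-concave functions and weak variants of them (see Pedramfar and Aggarwal, 2026). These works give sufficient conditions for approximability. Our main results give necessary ones.

### 2.3 Classification Theorems and Lower Bounds

Khanna et al. (2001) classify the approximability of Boolean constraint satisfaction problems. Thapper and Živný (2016) classify exact minimization of sums of finite-valued functions on finite domains. Over the rationals, Bodirsky et al. (2019) show that submodularity is maximally tractable for exact minimization among piecewise linear homogeneous functions. We know of no earlier classification for approximate maximization of continuous functions.

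Describing function classes by sets of 2-jets is standard in nonlinear potential theory (Harvey and Lawson, 2011). Our query lower bounds hide a random partition, following Feige et al. (2011) and Vondrák (2013). The slowly varying cutoff in Appendix A.4 follows the latter work. Hidden sets of small density, as in Appendix B.3, are used by Oveis Gharan and Vondrák (2011) and Chen et al. (2027).

### 2.4 Our Contributions

**A composition rule for classes that are not up-concave.** A single violation of up-concavity, however small, lets a class simulate arbitrary slowly varying functions, subject only to sign restrictions (Theorem 6). Multilinear classes are handled separately.

**Classification over boxes.** There are exactly five maximal approximable classes. We also find the optimal ratio of every class that is not up-concave (Theorem 7). These lower bounds are unconditional.

**Classification over down-closed polytopes.** Up-concavity is the only nontrivial approximable structure (Theorem 9).

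**Near-optimality of Shrunken FW.** No algorithm attains $0.378$ for all up-concave functions with subexponentially many queries (Theorem 10).

## 3 Second-Order Classes of Continuous Functions

### 3.1 Definition and Examples

A *jet* in $n$ variables is a triple $(r,g,H)$, where $r\ge0$, $g\in\mathbb R^n$, and $H$ is a symmetric $n\times n$ matrix. The jet of $f$ at $x$ is $(f(x),\nabla f(x),\nabla^2f(x))$.

**Definition 3 (Second-order class).** A *second-order class* is a sequence $K=(K_n)_{n\ge1}$ of sets of jets such that:

1. $K_n$ is a closed convex cone that contains $(1,0,0)$.
2. If $(r,g,H)\in K_k$, and $A$ is a nonnegative $k\times n$ matrix with at most one nonzero entry in each row and each column, then $(r,A^\top g,A^\top HA)\in K_n$.

A $C^2$ function $f:[0,1]^n\to\mathbb R_+$ is a *member* of $K$ if its jet lies in $K_n$ at every point.

The first condition allows nonnegative combinations of members. The second allows us to relabel variables, fix them, add dummy variables, and change their units.

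The five classes in Table 1 are second-order classes, and so is (1). Further examples are the convex, concave, DR-submodular, log-convex and multilinear functions, the functions that are concave in every set of $k$ coordinates, and all intersections of these. We call $K$ submodular if all its jets satisfy $H_{ij}\le0$ for $i\ne j$, and likewise for the other properties. It is *monotone* if it is nondecreasing or nonincreasing.

### 3.2 The Maximization Problem

For a member $f$ of $K$ we study

$$\max_{x\in\mathcal P}f(x),\tag{P}$$

with maximizer $x^*$. Here $\mathcal P$ is either the box $[0,1]^n$ or a down-closed polytope $\{x\in[0,1]^n:Ax\le b\}$ with $A,b\ge0$.

An algorithm is given $\mathcal P$, an accuracy $\epsilon$, and a bound $L$ on the absolute values of $f$ and its partial derivatives of order at most two. It may query the jet of $f$ at any point of the box. It is an *$\alpha$-approximation* if it returns $x\in\mathcal P$ with $\mathbb Ef(x)\ge\alpha f(x^*)-\epsilon$. The *optimal ratio* of $K$ is the supremum of the $\alpha$ attainable in time polynomial in $n$, $L$, $1/\epsilon$ and the size of $\mathcal P$.

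### 3.3 Elementary Jets

A sign $\sigma\in\{+,-\}$ is called

- a *gradient sign* of $K$ if $\sigma g_i>0$ for some jet of $K$ and some $i$;
- a *curvature sign* if $\sigma H_{ii}>0$ for some jet and some $i$;
- an *interaction sign* if $\sigma H_{ij}>0$ for some jet and some $i\ne j$.

A class with no curvature sign is *multilinear*. Let $K^\circ$ be the set of matrices $H$ for which $(0,0,H)$ is a jet of $K$.

**Lemma 4.** *The matrix of every jet of $K$ lies in $K^\circ$. Moreover, there is $M\ge1$ such that the following hold for all $t>0$ and all indices $i\ne j$.*

1. *For each curvature sign $\sigma$, we have $\sigma e_ie_i^\top\in K^\circ$.*
2. *For each gradient sign $\sigma$, the class contains a jet $(r,\sigma e_i,b\,e_ie_i^\top)$ with $r\le M/t$ and $|b|\le Mt$.*
3. *For each interaction sign $\sigma$, the set $K^\circ$ contains a matrix $\sigma(e_ie_j^\top+e_je_i^\top)+b\,e_ie_i^\top+b'e_je_j^\top$ with $|b|\le Mt$ and $|b'|\le M/t$.*

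*Proof.* We have $(0,0,H)=\lim_{t\to\infty}t^{-2}(r,tg,t^2H)$. For each sign that occurs, fix a witness, restrict it to the one or two variables concerned, and normalize it. This gives statement 1. For statement 2, rescale the variable by $t$ and divide the jet by $t$. For statement 3, rescale the two variables by $\sqrt t$ and $1/\sqrt t$. ∎

In a multilinear class $b=b'=0$, and we may let $t\to\infty$. Such a class therefore contains every jet with zero diagonal whose gradient and interaction signs are signs of $K$.

## 4 Operations that Preserve Membership

Throughout this section, $K$ is neither up-concave nor multilinear. By Lemma 4, gradients and interactions can be created at the price of errors on the diagonal. We construct functions whose Hessians can absorb these errors.

### 4.1 Switches

**Lemma 5 (Switches).** *There is $\kappa>0$ such that for every $\Lambda\ge1$ there are $m=O(e^\Lambda)$ and a smooth $y:[0,1]^m\to[0,\Lambda]$ with these properties:*

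1. *$\nabla y>0$, $y(\mathbf 0)=0$, $y(\mathbf 1)=\Lambda$, and $y(x)\le\Lambda\operatorname{mean}(x)$.*
2. *The partial derivatives of order one and two are at most $e^{2\Lambda}$ in absolute value.*
3. *At every point,*

$$\nabla^2y+\operatorname{diag}(b)\in K^\circ\quad\text{whenever}\quad|b_i|\le\kappa\,|\partial_iy|\,\|\nabla y\|_1\ \text{ for all }i.\tag{2}$$

*If $+$ is a curvature sign, then $m=1$. Otherwise $+$ is an interaction sign.*

*Proof.* Suppose that $+$ is a curvature sign. Take $m=1$, $\kappa=1$ and

$$y(x)=-\log\big(1-(1-e^{-\Lambda})x\big).$$

Then $0<y'\le e^\Lambda$ and $y''=(y')^2$. All three properties follow, the last one from Lemma 4.

Otherwise $-$ is the only curvature sign. Since $K$ is not up-concave, rescaling gives a $k\times k$ matrix $H\in K^\circ$ with $\mathbf 1^\top H\mathbf 1>0$. Its off-diagonal entries have a sum $S>-\operatorname{tr}H\ge0$, so $+$ is an interaction sign. Put

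$$\rho=-\frac{\operatorname{tr}H}{S}\in[0,1),\qquad\kappa=\frac{1-\rho}2,\qquad m=\lceil ke^\Lambda/\kappa\rceil,$$

$$y(x)=-\log\Big(\frac1m\sum_ie^{-\Lambda x_i}\Big).$$

Let $\pi_i=e^{-\Lambda x_i}/\sum_je^{-\Lambda x_j}$, so that $\pi_i\le\kappa/k$. Then

$$\nabla y=\Lambda\pi,\qquad\nabla^2y=\Lambda^2\big(\pi\pi^\top-\operatorname{diag}(\pi)\big).$$

Together with Jensen's inequality, this gives properties 1 and 2.

To prove (2), we average random embeddings of $H$. Color the $m$ coordinates independently and uniformly with $k$ colors, and let $p_l$ be the $\pi$-mass of color $l$. From each nonempty color $l$, independently pick a coordinate $i_l$ with probability $\pi_{i_l}/p_l$. Let row $l$ of $A$ be $p_le_{i_l}^\top$, or zero if the color is empty. Then $A^\top HA\in K^\circ$.

Condition on the coloring, and let $i\ne j$ have colors $l$ and $l'$. The expected $(i,j)$ entry of $A^\top HA$ is $H_{ll'}\pi_i\pi_j$ if $l\ne l'$, and zero otherwise. The expected $(i,i)$ entry is $H_{ll}p_l\pi_i$. Averaging over colorings shows that $W=(k^2/S)\,\mathbb E[A^\top HA]\in K^\circ$ has entries

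$$W_{ij}=\pi_i\pi_j\quad(i\ne j),\qquad W_{ii}=-\rho\,\pi_i\big(1+(k-1)\pi_i\big).$$

The matrix in (2), divided by $\Lambda^2$, has the same off-diagonal entries as $W$. Its diagonal entries are at most

$$-\pi_i(1-\kappa-\pi_i)=-\pi_i(\rho+\kappa-\pi_i)\le-\pi_i\big(\rho+(k-1)\pi_i\big)\le W_{ii}.$$

It is thus the sum of $W$ and a nonpositive diagonal matrix, and so it lies in $K^\circ$. ∎

### 4.2 Function Composition

For a block $B$ of $m$ coordinates, we call $x\mapsto y(x_B)$ and $x\mapsto y(\mathbf 1-x_B)$ *literals*. Both satisfy (2), and their sum is at most $\Lambda$. Fix a rational $\lambda$ with $0<\lambda\le\kappa/(2M^2)$. This constant does not depend on $\Lambda$.

**Theorem 6 (Composition rule).** *Let $z_1,z_2,\dots$ be finitely many literals, and let $f=G(z_1,z_2,\dots)$ for a $C^2$ function $G$ with partial derivatives $G_u$ and $G_{uv}$. Suppose that the following hold at every point of the box.*

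1. *$G_u\ge0$ and $\sum_v|G_{uv}|\le\lambda G_u$ for all $u$, and $\sum_uG_u\le\lambda G$.*
2. *Each nonzero $G_u\,\partial_iz_u$ has a gradient sign of $K$. Each nonzero $G_{uv}\,\partial_iz_u\,\partial_jz_v$ with $i\ne j$ has an interaction sign of $K$.*

*Then $f$ is a member of $K$.*

*Proof.* Fix a point. Write $\gamma_{ui}=|\partial_iz_u|$, $t_u=\sum_i\gamma_{ui}>0$ and $R_i=\sum_uG_u\gamma_{ui}t_u$. The jet of $f$ is

$$\Big(G,\ \sum_uG_u\nabla z_u,\ \sum_uG_u\nabla^2z_u+\sum_{u,v}G_{uv}\nabla z_u\nabla z_v^\top\Big).$$

We subtract jets of $K$ to remove the gradient and the last sum.

*The gradient.* For each $(u,i)$, subtract $G_u\gamma_{ui}$ times the jet of Lemma 4(2), with the matching sign and $t=\kappa t_u/(2M)$. In total this lowers the value by at most $(2M^2/\kappa)\sum_uG_u\le G$. It changes the $i$-th diagonal entry by at most $\kappa R_i/2$.

*The interactions.* Split the last sum into pieces

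$$\pm w\,(e_ie_j^\top+e_je_i^\top),\qquad w=\tfrac12|G_{uv}|\gamma_{ui}\gamma_{vj},$$

one for each $(u,v,i,j)$. If $i\ne j$, subtract $w$ times the matrix of Lemma 4(3) with $t=t_u/t_v$. This leaves diagonal errors of at most $Mwt_u/t_v$ at $i$ and $Mwt_v/t_u$ at $j$. If $i=j$, the piece is itself diagonal, and its size $2w$ is at most the sum of these two bounds. The total error at coordinate $i$ is at most

$$M\sum_u\gamma_{ui}t_u\sum_v|G_{uv}|\le M\lambda R_i\le\kappa R_i/2.$$

What remains is $\big(r,0,\sum_uG_u\nabla^2z_u+\operatorname{diag}(b)\big)$ with $r\ge0$ and $|b_i|\le\kappa R_i$. We can write $b=\sum_uG_ub^u$ with $|b^u_i|\le\kappa\gamma_{ui}t_u$. By (2), the remainder is a jet of $K$. Hence so is the jet of $f$. ∎

Condition 1 forces $\log G$ to vary slowly. However, the literals range over an interval of arbitrary length $\Lambda$, so $f$ can still vary by a factor of $e^{\Omega(\lambda\Lambda)}$. This is why the size of the initial violation affects only the exponent in our lower bounds.

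## 5 Maximization over a Box

**Theorem 7 (Classification over a box).** *Let $K$ be a second-order class.*

1. *If $K$ is monotone or supermodular, its optimal ratio is $1$.*
2. *Otherwise, if $K$ is up-concave, its optimal ratio is at least $1/e$.*
3. *Otherwise, if $K$ is submodular, its optimal ratio is exactly $1/2$.*
4. *Otherwise its optimal ratio is $0$. More precisely, there is $c>0$ such that for infinitely many $n$ there is a distribution over members, with $f(x^*)\ge1$ and $L=n^{O(1)}$, on which every algorithm with at most $\exp(n^{1/3})$ queries has expected value at most $n^{-c}$.*

*The lower bounds hold even with unlimited computation.*

**Proof sketch of Theorem 7.** In the last case both gradient signs and both interaction signs are available, so condition 2 of Theorem 6 is automatic. We use the theorem to build a member with a tall peak at a random vertex. With high probability, this member agrees with a fixed low function at all queried points. In the third case we build a hidden cut function using negative interactions only. Multilinear classes need a separate argument, which conceals the peak in Gaussian noise. The full proof is in Appendix A.

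The five named classes of Table 1 are pairwise incomparable, which gives the following.

**Corollary 8.** *The maximal second-order classes with a positive optimal ratio over a box are the nondecreasing, nonincreasing, supermodular, submodular and up-concave classes.*

The first three can be optimized to any accuracy. The DR-submodular functions are exactly the intersection of the remaining two.

## 6 Maximization with a Down-Closed Constraint

### 6.1 The Approximable Classes

**Theorem 9 (Classification over down-closed polytopes).** *Let $K$ be a second-order class.*

1. *If $K$ is nonincreasing, its optimal ratio is $1$.*
2. *If $K$ is up-concave, Shrunken FW is a $1/e$-approximation.*
3. *Otherwise there is $c>0$ such that it is NP-hard to approximate (P) within a factor of $n^{-c}$, even for explicitly given nondecreasing members with $L=n^{O(1)}$.*

Statement 2 follows from the analysis of Bian et al. (2020), which we recall in Appendix B.1. Statement 3 is proved in Appendix B.2. It shows that the concavity property used in their analysis is also necessary. In particular, a submodular class that is not nonincreasing is approximable only if it is DR-submodular, unless RP = NP.

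### 6.2 Inapproximability of Up-Concave Maximization

It remains to ask how well the whole up-concave class can be approximated. Let

$$b=2-\sqrt2,\qquad\alpha_0=b\,e^{-3b/4}=0.3775\ldots$$

**Theorem 10 (Inapproximability).** *For every $\alpha>\alpha_0$ there are constants $L$ and $\epsilon>0$ for which every $\alpha$-approximation for nonnegative up-concave functions needs $\exp(\Omega(n))$ queries. This holds even if $\mathcal P$ is given by a single budget constraint.*

Hence the ratios $0.401$ and $0.464$ for DR-submodular functions cannot be derived from concavity along nonnegative directions alone.

**Proof sketch of Theorem 10.** Unlike DR-submodularity, up-concavity is preserved by pointwise minima. We take the minimum of a one-parameter family of DR-submodular quadratics in three block averages. On the points that an algorithm can find, this minimum is close to a concave curve with maximum $\alpha_0$. At a hidden feasible point its value is close to $1$. The full proof is in Appendix B.3.

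## 7 Conclusion

Apart from monotonicity and supermodularity, submodularity and up-concavity account for all constant-factor guarantees for second-order classes over boxes. Under down-closed constraints only up-concavity remains, besides the trivial nonincreasing case.

We have not determined the exact ratio of the up-concave class in either setting. Our theorems also concern whole second-order classes. They do not exclude guarantees for families defined in other ways, such as positive semidefinite quadratic forms (Nesterov, 1998), or for classes that are not closed under sums, such as log-concave functions.

# Appendix

## A Proof of Theorem 7

### A.1 Algorithms and a Hiding Lemma

A monotone function is maximized at $\mathbf 0$ or $\mathbf 1$. For supermodular $f$, apply the algorithm of Bach (2019) to $-f$. For submodular $f$, apply that of Niazadeh et al. (2020). Both guarantees are stated in Section 2.1. Up-concave functions are covered by Appendix B.1.

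For the lower bounds we use a standard observation.

**Lemma 11.** *Let $f$ be a random function with values in $[0,C]$, and let $f_0\ge0$ be fixed. Suppose that for each fixed $x$, the jets of $f$ and $f_0$ at $x$ agree with probability at least $1-\delta$. Then every algorithm with $T$ queries has expected value at most $\max_{\mathcal P}f_0+(T+1)\delta C$.*

*Proof.* Fix the random bits of the algorithm and run it on $f_0$. With probability at least $1-(T+1)\delta$, the jets agree at all its queries and at its output. In that event the run on $f$ is identical and has the same value. ∎

### A.2 Statement 4 for Classes that Are Not Multilinear

Take $N$ disjoint blocks and $\Lambda=\log N$, so that $N\le n=Nm=O(N^2)$. Let $y_v$ and $\bar y_v$ be the increasing and decreasing literals of block $v$. Draw independent uniform signs $s_v$ and put

$$U=\frac1N\sum_v(y_v+\bar y_v),\qquad V=\frac1N\sum_vs_v(y_v-\bar y_v).$$

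Fix a smooth $h$ with $h=0$ on $(-\infty,1]$, $h'=1$ on $[2,\infty)$, $0\le h'\le1$ and $|h''|\le2$. With $\beta=\lambda/22$, define

$$f=G=\exp\big(2\beta(U-\Lambda)+h(\beta V)-h(\beta\Lambda)\big).$$

*Membership.* As a function of the $2N$ literals, $\log G$ has first partial derivatives in $[\beta/N,3\beta/N]$. Its second partial derivatives are at most $2\beta^2/N^2$ in absolute value. Hence $|G_{uv}|\le11\beta^2G/N^2$, and

$$\sum_v|G_{uv}|\le22\beta^2G/N\le\lambda G_u,\qquad\sum_uG_u\le6\beta G\le\lambda G.$$

All gradient and interaction signs are available, so $f$ is a member by Theorem 6.

*The optimum.* We have $U,V\le\Lambda$, with equality when each block $v$ is constantly $(1+s_v)/2$. So $f(x^*)=1$. The bounds above and Lemma 5(2) give $L=n^{O(1)}$.

*Hiding.* Let $f_0$ be $f$ without the term $h(\beta V)$. Then $f_0\le e^{-h(\beta\Lambda)}\le e^2N^{-\beta}$. The jets of $f$ and $f_0$ agree wherever $\beta V<1$. For fixed $x$, Hoeffding's inequality gives

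$$\Pr[\beta V\ge1]\le\exp\big(-N/(2\beta^2\log^2N)\big).$$

Since $n^{1/3}=O(N^{2/3})$, Lemma 11 bounds the expected value by $O(N^{-\beta})$. This is at most $n^{-\beta/3}$ for large $N$. ∎

### A.3 Statement 4 for Multilinear Classes

By the remark after Lemma 4, every nonnegative multilinear function is now a member. We use an information bound of a kind familiar from adaptive sensing (Arias-Castro et al., 2013).

For a vertex $a\in\{0,1\}^n$, let $\Pi_a$ be the multilinear function that is $1$ at $a$ and $0$ at all other vertices. Note that $\Pi_a\ge0$ and $\sum_a\Pi_a=1$. Draw a uniform vertex $o$ and independent standard Gaussians $Z_a$. Put

$$f_0=\frac1n\sum_a(Z_a+2\sqrt n)\,\Pi_a,\qquad f=f_0+\Pi_o.$$

The event $\mathcal E$ that all $|Z_a|\le2\sqrt n$ has probability at least $1-2^{n+1}e^{-2n}$. On $\mathcal E$ we have $0\le f_0\le4/\sqrt n$, so $f$ is a member with $f(x^*)\ge1$ and $L=O(1)$. Extend the algorithm arbitrarily to the other inputs, keeping its query bound.

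The algorithm observes at most $T=\lceil(n+1)^2\exp(n^{1/3})\rceil$ adaptively chosen linear functionals of the vector of vertex values. By Gram-Schmidt, we may assume that these are orthonormal vectors $\phi_1,\dots,\phi_T\in\mathbb R^{2^n}$.

Let $P_0$ be the law of the transcript on $f_0$, and let $P_o$ be its law on $f$ given $o$. Conditionally on the past, answer $t$ is Gaussian with variance $n^{-2}$ under both laws, and the two means differ by $\phi_t(o)$. The chain rule gives

$$\mathbb E_o\,\mathrm{KL}(P_0\|P_o)=\frac{n^2}2\,\mathbb E_{P_0}\sum_t\mathbb E_o\,\phi_t(o)^2=\frac{n^2T}{2^{n+1}}.$$

Under $P_0$ the output $x$ is independent of $o$, so $\mathbb E\,\Pi_o(x)=2^{-n}$. By Pinsker's inequality, the run on $f$ has $\mathbb E\,\Pi_o(x)=2^{-\Omega(n)}$. Conditioning on $\mathcal E$ gives the required distribution, on which the expected value is at most $4/\sqrt n+2^{-\Omega(n)}$. ∎

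### A.4 The Lower Bound in Statement 3

Here $K$ has both gradient signs and the interaction sign $-$. It also has the curvature sign $+$, because it is submodular but not up-concave. So the literals are univariate.

Fix a small $\epsilon>0$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $-\infty$ and to $1$ on $[-2,\infty)$. Put

$$\omega(\delta,\bar\delta)=\varphi\big(\log(\delta^2+\bar\delta^2)\big)\,\delta\bar\delta,$$

which vanishes near the origin. Its Hessian is $\varphi$ times that of $\delta\bar\delta$, plus $O(|\varphi'|+|\varphi''|)$. By letting $\varphi$ vary slowly enough, we obtain $|\omega_{11}|,|\omega_{22}|\le\epsilon$ and $|\omega_{12}|\le1+\epsilon$.

Draw independent uniform signs $s_1,\dots,s_n$. For $X,\bar X\in[0,1]^n$, let $\mu,\bar\mu,\delta,\bar\delta$ be the averages over $v$ of $X_v,\bar X_v,s_vX_v,s_v\bar X_v$. Define

$$G=(1+\epsilon)\mu\bar\mu-\omega(\delta,\bar\delta)+\epsilon\big(3\mu-\mu^2/2\big)+\epsilon\big(3\bar\mu-\bar\mu^2/2\big).$$

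We have $|\omega_1|\le\epsilon|\delta|+(1+\epsilon)|\bar\delta|\le\epsilon+(1+\epsilon)\bar\mu$, and symmetrically for $\omega_2$. So all first partial derivatives of $G$ lie in $[\epsilon/n,O(1/n)]$. Since $G(0,0)=0$, this gives $G\ge\epsilon(\mu+\bar\mu)$. The second partial derivatives are $O(1/n^2)$. They are nonpositive within $X$ and within $\bar X$, and nonnegative between $X$ and $\bar X$.

Define $f$ by substituting

$$X_v=e^{\beta(y(x_v)-\Lambda)},\qquad\bar X_v=e^{\beta(y(1-x_v)-\Lambda)}.$$

With respect to the literals, the chain rule gives

$$\sum_v|G_{uv}|=O(\beta/\epsilon)\,G_u,\qquad\sum_uG_u=O(\beta)(\mu+\bar\mu)=O(\beta/\epsilon)\,G,$$

with absolute constants. Choose $\beta$ so small that condition 1 of Theorem 6 holds. Since $X_v$ increases and $\bar X_v$ decreases in $x_v$, all interaction terms in condition 2 are nonpositive. So $f$ is a member.

Now choose $\Lambda$ with $e^{-\beta\Lambda}\le\epsilon$. Then $L$ is independent of $n$. By Lemma 5(1) and convexity,

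$$X_v+\bar X_v\le e^{\beta\Lambda(x_v-1)}+e^{-\beta\Lambda x_v}\le1+\epsilon.$$

Hence the function $f_0$ obtained by deleting $\omega$ is at most $1/4+O(\epsilon)$. For fixed $x$, Hoeffding's inequality shows that $\omega$ vanishes near $(\delta,\bar\delta)$ with probability $1-e^{-\Omega(n)}$. By Lemma 11, polynomially many queries yield a value of at most $1/4+O(\epsilon)$.

At the point $x_v=(1+s_v)/2$, each of $\mu,\bar\mu,\delta,-\bar\delta$ is $1/2+O(\epsilon)$ with probability tending to one. Then $f(x^*)\ge1/2-O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎

## B Proofs for Down-Closed Constraints

### B.1 Statements 1 and 2 of Theorem 9

A nonincreasing function is maximized at $\mathbf 0$. For up-concave $f$, we repeat the argument of Bian et al. (2020) to show that it needs no submodularity.

Let $\gamma=1/T$ and $x^0=\mathbf 0$. Shrunken FW sets $x^{k+1}=x^k+\gamma v^k$, where $v^k$ maximizes $\langle v,\nabla f(x^k)\rangle$ over $v\in\mathcal P$ with $v\le\mathbf 1-x^k$. Then $x^T\in\mathcal P$, and $\|x^k\|_\infty\le\theta_k:=1-(1-\gamma)^k$.

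For $k\ge1$, the point $x'=x^*+(x^k\vee x^*-x^*)/\theta_k$ lies in the box. Concavity between $x^*$ and $x'$, together with $f(x')\ge0$, gives $f(x^k\vee x^*)\ge(1-\gamma)^kf(x^*)$. This also holds for $k=0$.

The direction $x^k\vee x^*-x^k$ is nonnegative and is a candidate for $v^k$. Therefore

$$f(x^{k+1})\ge(1-\gamma)f(x^k)+\gamma(1-\gamma)^kf(x^*)-Ln^2\gamma^2/2.$$

By induction, $f(x^T)\ge(1-\gamma)^{T-1}f(x^*)-Ln^2/(2T)\ge f(x^*)/e-Ln^2/(2T)$. ∎

### B.2 Statement 3 of Theorem 9

Here $+$ is a gradient sign and $K$ is not up-concave. Take a graph on $N$ vertices with independence number $\iota$. We first find a nondecreasing member $u:[0,1]^m\to[0,1]$, with $m=N^{O(1)}$, such that

$$u(\mathbf 1)=1,\qquad u(x)\le1/N\ \text{ whenever }\operatorname{mean}(x)\le1/2.$$

If $K$ is multilinear, then $+$ is an interaction sign, and we take $u=\prod_{i\le m}x_i$ with $m=\lceil\log_2N\rceil$. Otherwise we take $u=e^{\lambda(y-\Lambda)}$ with $\Lambda=(2/\lambda)\log N$. This is a member by Theorem 6, because either $m=1$ or $+$ is an interaction sign. Lemma 5 gives the required bounds on $u$ and on its derivatives.

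Give each vertex $v$ its own block $B_v$. Let $f(x)=\sum_vu(x_{B_v})$, and impose

$$\operatorname{mean}(x_{B_v})+\operatorname{mean}(x_{B_w})\le1\qquad\text{for every edge }vw.$$

Then $f(x^*)\ge\iota$. Conversely, for feasible $x$, the vertices whose block mean exceeds $1/2$ form an independent set of size at least $f(x)-1$.

Choose $c>0$ with $n^c\le\sqrt N$. An $n^{-c}$-approximate solution then yields an independent set of size at least $\max\{1,\iota/\sqrt N-1\}\ge\iota/(2\sqrt N)$. This is NP-hard, since approximating the maximum independent set within $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman, 2007). ∎

### B.3 Proof of Theorem 10

**Step 1: A concave curve.** Let $a=1/(2b)=0.8535\ldots$ We will use the identities

$$a(1-b)^2=a(3-2\sqrt2)=1-a=b/4.$$

Define $\psi$ on $[0,1]$ by

$$\psi(0)=0,\qquad\psi'(0)=2-a,\qquad\psi''(z)=-\min\Big\{3,\ \max\Big\{\frac1b,\frac1{1-z}\Big\}\Big\}.$$

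Let $\ell_t$ be the tangent to $\psi$ at $t$, and let $D(t)=\ell_t(1)-(1-t)$. Then $D(0)=1-a$ and $D'(t)=1+(1-t)\psi''(t)$. It follows that $D(t)=a(t-1+b)^2$ on $[0,1-b]$, that $D=0$ on $[1-b,2/3]$, and that $D$ increases afterwards. Thus

$$\ell_t(1)\ge1-t\qquad\text{for all }t\in[0,1].\tag{3}$$

On $[1-b,2/3]$ we have $\psi'(t)=3b/4+\log((1-t)/b)$. This vanishes at $t=1-\alpha_0$, which lies in that interval. Since $D=0$ there, $\max\psi=\alpha_0$.

Put $\eta_t=\int_0^1(1-s)\,|\psi''((1-s)t)|\,ds$. Since $|\psi''|$ is nondecreasing, Taylor's formula gives

$$\ell_t(0)=\eta_tt^2,\qquad\ell_t(z)-\psi(z)\ge\eta_t(z-t)^2\quad\text{for }z\in[0,1].\tag{4}$$

Also $a\le\eta_t\le|\psi''(t)|/2$, and therefore $\eta_t(1-t)\le a<1$.

**Step 2: A family of DR-submodular quadratics.** Let

$$\theta_t=\min\Big\{\frac{\eta_tt}{1-t},\ 1-\eta_t(1-t)\Big\}\in[0,1],$$

with $\theta_1=1$. On $[0,1]^3$ define

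$$F_t(p,z,w)=\ell_t(z)+(t-w)\big(\theta_tp+\eta_t(z-t)\big).$$

This function is multilinear and its Hessian is entrywise nonpositive. It is nonnegative, because (3) and (4) give

$$\begin{aligned}
F_t(p,0,0)&=t\theta_tp\ge0,&F_t(p,1,0)&\ge\ell_t(1)\ge0,\\
F_t(p,0,1)&=\eta_tt-(1-t)\theta_tp\ge0,\quad&F_t(p,1,1)&\ge\ell_t(1)-(1-t)\ge0.
\end{aligned}$$

We claim that $F_t(1,1,0)\ge1$. We have $F_t(1,1,0)=\ell_t(1)+t\,\Theta_t$, where

$$\Theta_t=\min\Big\{1,\ \eta_t\Big(\frac t{1-t}+1-t\Big)\Big\}.$$

If $\Theta_t=1$, the claim follows from (3). This covers all $t\ge1-b$, since $t/(1-t)+1-t$ is increasing and exceeds $1.29>1/a$ at $t=1-b$. In the remaining case $t<1-b$, $\eta_t=a$ and $\ell_t(1)=2-a-2at+at^2$. Hence

$$F_t(1,1,0)=2-a-a\Big(3-2(1-t)-\frac1{1-t}\Big)\ge2-a-a(3-2\sqrt2)=1.$$

Let $F=\min_{t\in[0,1]}F_t$. It is continuous, nonnegative and up-concave, and $F(1,1,0)\ge1$. Write $d=p+|w-z|$. From (4) and the choice $t=z$ we obtain

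$$F(0,z,z)=\psi(z),\qquad F(p,z,w)\le\psi(z)+d^2.\tag{5}$$

In particular $\psi\ge0$.

**Step 3: Flattening near $d=0$.** Fix a small $\epsilon>0$. The function $\tilde F=F-\epsilon d$ is up-concave, since $d$ is convex. Define

$$\Phi=3\epsilon+\begin{cases}\min\{\tilde F,\ \psi(z)-\epsilon^2/8\}&\text{if }d\le\epsilon/2,\\ \tilde F&\text{otherwise.}\end{cases}$$

By (5), $\tilde F\le\psi(z)-\epsilon^2/4$ when $d=\epsilon/2$. So the two formulas agree in a neighborhood of that surface. Concavity on a segment is a local property, so $\Phi$ is up-concave. Since $d\le2$, we also have $\Phi\ge0$ and $\Phi(1,1,0)\ge1+\epsilon$. By (5) and uniform continuity, there is $d_0>0$ such that

$$\Phi=\Phi_0(z):=\psi(z)+3\epsilon-\epsilon^2/8\qquad\text{whenever }d\le d_0.$$

Add a fourth variable $u\in[0,1]$ and put

$$\Psi=\min\{1,\ \Phi(p,z,w)+2u/d_0\},\qquad\Psi_0=\min\{1,\ \Phi_0(z)+2u/d_0\}.$$

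These functions agree whenever $|p-u|$ and $|w-z|$ are at most $d_0/4$. Indeed, if $u\ge d_0/2$ then both equal $1$, and otherwise $d\le d_0$.

To obtain smooth functions, replace $\Psi(\xi)$ by $\mathbb E\,\Psi((1-\zeta)\xi+\zeta W)$, where $W$ has a smooth density supported in $[0,1]^4$. Do the same for $\Psi_0$. Choose $0<\zeta\le d_0/8$ so small that no value changes by more than $\epsilon$. The new functions are nonnegative and up-concave. They agree whenever $|p-u|$ and $|w-z|$ are at most $d_0/8$, and $\Psi_0$ still depends only on $(z,u)$.

**Step 4: The hidden instance.** Choose a rational $q>0$ with $2q/d_0\le\epsilon$ and $\Phi(1,1-q,0)\ge1$. Split the coordinates into halves $B$ and $Z$. Draw uniform subsets $S\subseteq B$ and $S'\subseteq Z$, each of size $qn/2$. Define $f$ and $f_0$ by evaluating $\Psi$ and $\Psi_0$ at

$$(p,z,w,u)=\big(\operatorname{mean}(x_S),\ \operatorname{mean}(x_Z),\ \operatorname{mean}(x_{S'}),\ \operatorname{mean}(x_B)\big).$$

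This linear map has nonnegative coefficients, so $f$ is up-concave. Its bound $L$ is independent of $n$, and $f_0$ does not depend on $S$ or $S'$. Let

$$\mathcal P=\{x\in[0,1]^n:\operatorname{mean}(x_B)\le q\}.$$

The indicator vector of $S\cup(Z\setminus S')$ is feasible and maps to $(1,1-q,0,q)$. Hence $f(x^*)\ge1-\epsilon$. On the other hand, $\max_{\mathcal P}f_0\le\alpha_0+5\epsilon$.

For fixed $x$, Hoeffding's inequality for sampling without replacement shows that $|p-u|$ and $|w-z|$ are below $d_0/8$ with probability $1-e^{-\Omega(n)}$. By Lemma 11, an expected value above $\alpha_0+6\epsilon$ requires $e^{\Omega(n)}$ queries. Finally, $\alpha(1-\epsilon)-\epsilon>\alpha_0+6\epsilon$ for small enough $\epsilon$, which proves the theorem. ∎
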